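# The Price of Refitting the Stochastic Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic discount factor (SDF) is often estimated by selecting some of $N$ factors and holding their plug-in tangency portfolio. We ask how much Sharpe ratio this format gives up, however well the factors are selected. We first show that every Lasso, ridge or elastic-net portfolio is an average of plug-in portfolios on *nested* sets of factors. For Gaussian returns with a known but arbitrary covariance matrix, we then obtain three sharp worst-case comparisons. MAXSER, tuned on a grid with a penalty of at least one standard error, can beat every rule that prunes and refits its factors by a multiple of order $\sqrt{\log\log N}$. Penalized portfolios with a non-negligible $\ell_1$ term can beat every selection rule by a multiple of $(1/2+o(1))\sqrt{\log N}$. An explicit randomized pruning rule matches both bounds with high probability. For fixed averages of non-nested models, the largest gain over the best single model is of order $N^{1/4}$.

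**JEL classification:** C55, C58, G11, G12

**Keywords:** Stochastic discount factor; Factor selection; Refitting; Shrinkage; Lower bounds

## 1 Introduction

Most factor models are turned into an SDF in two steps. A list of factors is chosen, and the loadings are set to the inverse covariance matrix times the sample mean of those factors. Penalized estimators, such as that of Kozak et al. (2020, hereafter KNS), shrink the loadings instead. The second step is simple and interpretable, but it gives the researcher no way to express partial confidence in a factor.

The paper *Learning the Stochastic Discount Factor* (2024, hereafter LSDF) makes a case for the two-step format. Its estimator, MAXSER-S, screens factors with the MAXSER method of Ao et al. (2019), arranges the survivors into nested sub-models, chooses one by testing, and refits it by plug-in. In their data it has a higher Sharpe ratio than both MAXSER and KNS. Their theory covers sparse SDFs with strong signals under an irrepresentable condition.

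We ask how far an estimator of this form can be improved. How large a loss remains after the selection step has been made as good as possible? We compare Sharpe ratios by their quotient, which stays informative when signals are weak and no method is efficient.

Our starting point is an algebraic fact. Suppose the penalty is nondecreasing in the absolute value of each loading. Then the penalized portfolio is a convex combination of plug-in portfolios on a nested chain of models, provided the covariance matrix is nonsingular on its support. Nested plug-in portfolios have orthogonal increments. This reduces the comparison, for every correlation structure, to a one-dimensional inequality.

We obtain three results for Gaussian returns with known covariance.

First, shrinkage can raise the expected Sharpe ratio by a multiple of $(1/2+o(1))\sqrt{\log N}$ over every selection rule, even with uncorrelated factors and a sparse SDF. A lottery over the nested chain never loses more, with high probability, when the $\ell_1$ penalty is at least $N^{-o(1)}$ standard errors. Without an $\ell_1$ term, the order is still $\sqrt{\log N}$.

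Second, refitting after MAXSER is much cheaper. Suppose the penalty is tuned on a grid and is at least one standard error. Then the worst-case cost of pruning and refitting its factors is of exact order $\sqrt{\log\log N}$.

Third, these small costs depend on nesting. An average of non-nested models with fixed weights can beat the best single model by a multiple of order $N^{1/4}$, and by no more.

None of the upper bounds requires sparsity, a minimum signal, or a condition on correlations. The first two extend to the sample covariance matrix when it is accurate on the factors held, with performance measured per unit of estimated risk. The first two lower bounds use weak signals, so they do not conflict with the sure screening theorem of LSDF.

Our results belong to the literature on least squares after selection. Belloni and Chernozhukov (2013) show that refitting preserves the Lasso's convergence rate under sparsity and sparse-eigenvalue conditions; see also Chzhen et al. (2019). Uematsu and Tanaka (2026) study portfolio selection after Lasso screening. We compare realized performance in each economy, and our main lower bound covers all selection rules.

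A second literature studies weak signals. Donoho and Jin (2009) analyze thresholding for a classification criterion equivalent to the Sharpe ratio. Da et al. (2024) and Guo et al. (2024) show that selection can be inferior to shrinkage. We identify the largest possible gap.

Finally, our representation has two predecessors. Leamer and Chamberlain (1976) write a ridge estimator as an average of all $2^N$ subset regressions. The least angle regression fits of Efron et al. (2004) are averages of nested regressions by construction. We are not aware of a nested representation for general penalties. Peng and Yang (2022) compare averaging and selection within a given nested family, under squared error.

Section 2 develops the representation and the guarantees for refitting. Section 3 gives the matching lower bounds, Section 4 treats non-nested averages, and Section 5 concludes. All proofs are in Appendix A.

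We write $\|v\|$ for the Euclidean norm, $\|v\|_M^2=v^\top Mv$, and $\operatorname{supp}(v)=\{j:v_j\ne0\}$. The subscript $S$ restricts a mean vector or covariance matrix to the index set $S$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 Methodology and theory

### 2.1 Plug-in portfolios and selection rules

**Assumption 1** *The excess returns $R_1,\dots,R_T$ of $N\ge3$ factors are i.i.d. $N(\mu,\Sigma)$, with $\Sigma$ positive definite.*

The SDF loadings are $b=\Sigma^{-1}\mu$. We do not single out base factors. Let $\hat\mu$ be the sample mean. The investor's covariance matrix $\hat\Sigma$ is either $\Sigma$ itself (*known covariance*) or the sample covariance matrix with divisor $T$.

When $\hat\Sigma_S$ is nonsingular, define
$$
\hat b_S=\hat\Sigma_S^{-1}\hat\mu_S,\qquad \hat\theta_S=\hat\mu_S^\top\hat\Sigma_S^{-1}\hat\mu_S .
$$
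We pad $\hat b_S$ with zeros and set $\hat b_\emptyset=0$. A *selection rule* chooses $\hat S$ from the data, possibly at random, and holds $\hat b_{\hat S}$. MAXSER-S is a selection rule, whatever its pre-screening, sample split and significance level. A *pruning rule* for a portfolio $w$ is a selection rule with $\hat S\subset\operatorname{supp}(w)$.

We evaluate a portfolio $v$ by
$$
SR(v)=\frac{\mu^\top v}{\|v\|_\Sigma},\qquad \rho(v)=\frac{\mu^\top v}{\|v\|_{\hat\Sigma}},
$$
both set to zero at $v=0$. The second is the expected return after scaling to unit estimated risk, which is how LSDF scales its portfolio. With known covariance, $\rho=SR$.

We call $w$ *well estimated* if its support $A$ satisfies
$$
\tfrac12\Sigma_A\preceq\hat\Sigma_A\preceq2\Sigma_A. \tag{2.1}
$$
This is automatic with known covariance. For the sample covariance matrix, with probability tending to one as $T\to\infty$, it holds for all $A$ with $|A|\log(eN/|A|)\le cT$. This follows from Theorem 4.6.1 of Vershynin (2018) and a union bound. If $cT$ is replaced by $o(T)$, the same argument gives $\rho=(1+o_p(1))SR$ uniformly on these supports.

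### 2.2 Shrinkage portfolios

The vector $\hat\mu-\hat\Sigma w$ contains the in-sample pricing errors of the loadings $w$.

**Definition 1** *A vector $w$ with support $A$ is a shrinkage portfolio with hurdle $\tau\ge0$ if $\hat\Sigma_A$ is nonsingular and*
$$
\operatorname{sign}(w_j)\,(\hat\mu-\hat\Sigma w)_j\ \ge\ \tau\sqrt{\hat\Sigma_{jj}/T}\qquad\text{for all }j\in A. \tag{2.2}
$$

Consider the objective
$$
2\hat\mu^\top w-w^\top\hat\Sigma w-2\lambda\|w\|_1-\operatorname{pen}(w), \tag{2.3}
$$
where $\lambda\ge0$ and $\operatorname{pen}$ is nondecreasing in each $|w_j|$. At a local maximizer, moving $w_j$ slightly toward zero cannot raise (2.3). Hence the left side of (2.2) is at least $\lambda$. The hurdle therefore measures the $\ell_1$ penalty in standard errors. The penalties may be nonconvex and may depend on the data. KNS is the case where $\operatorname{pen}(w)$ is proportional to $\|w\|^2$.

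MAXSER minimizes $T^{-1}\sum_t(1-\omega^\top R_t)^2+2\lambda_0\|\omega\|_1$ with $\lambda_0>0$. Its first-order condition is
$$
(1-\hat\mu^\top\omega)\hat\mu-\hat\Sigma\omega\in\lambda_0\,\partial\|\omega\|_1 .
$$
Multiplying by $\omega\neq0$ shows that $0<\hat\mu^\top\omega<1$. Thus $\omega/(1-\hat\mu^\top\omega)$ maximizes (2.3) with $\operatorname{pen}=0$ and $\lambda=\lambda_0/(1-\hat\mu^\top\omega)$. We index the path by $\lambda$. For either choice of $\hat\Sigma$, we call this maximizer the *MAXSER portfolio* $w(\lambda)$. Ties are broken by a fixed measurable function of $(\hat\mu,\hat\Sigma,\lambda)$.

### 2.3 Nested representation of shrinkage portfolios

Our first result holds for every sample and needs no distributional assumption.

**Theorem 1** *Let $w\ne0$ be a shrinkage portfolio with hurdle $\tau$ and support $A$. There are sets $\emptyset\ne S_1\subset\dots\subset S_n=A$ and weights $c_i>0$, with $\sum_ic_i\le1$, such that*
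$$
w=\sum_{i=1}^nc_i\hat b_{S_i}\qquad\text{and}\qquad T\hat\theta_{S_1}>\tau^2 .
$$
*Let $\Lambda=\sum_ic_i\hat\theta_{S_i}^{1/2}/\|w\|_{\hat\Sigma}$, and let $p_i$ be probabilities proportional to $c_i\hat\theta_{S_i}^{1/2}$. Then, for every $\mu$,*
$$
\sum_ip_i\,\rho(\hat b_{S_i})=\frac{\rho(w)}{\Lambda}. \tag{2.4}
$$
*Moreover,*
$$
\Lambda^2\le1+\frac14\log\frac{\hat\theta_A}{\hat\theta_{S_1}}
\qquad\text{and}\qquad
\Lambda\le1+\frac12\sqrt{\log\frac{\hat\theta_A}{\|w\|_{\hat\Sigma}^2}}. \tag{2.5}
$$

By (2.4), a lottery over nested factor models earns a known fraction of what $w$ earns, whatever the true means are. The best model on the chain earns at least that much. The fraction $1/\Lambda$ can be computed from the data.

*Proof:* See Appendix A.1.

### 2.4 Guarantees for refitting

The proof of Theorem 1 is constructive and yields the following pruning rule.

**Algorithm**

| | |
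|---|---|
| Input: | $\hat\mu$, $\hat\Sigma$, a shrinkage portfolio $w$, and a number $L\ge2/\sqrt3$. |
| Output: | A set $\hat S\subset\operatorname{supp}(w)$, empty if $w=0$. |
| Step I. | Start from $v=w$ and $q=1$. While $v\ne0$, put $S=\operatorname{supp}(v)$ and $d=\hat b_S-v$. If $d=0$, record $S$ with weight $q$ and go to Step II. Otherwise put $t=\min\{v_j/d_j:v_jd_j>0\}$, record $S$ with weight $qt/(1+t)$, and update $v\leftarrow v-td$, $q\leftarrow q/(1+t)$. |
| Step II. | Compute $\Lambda$ and $(p_i)$ from the recorded sets and weights. If $\Lambda>L$, return $\operatorname{supp}(w)$. |
| Step III. | Otherwise return $S_i$ with probability $p_i\Lambda/L$, and $\emptyset$ with the remaining probability. |

For MAXSER, Step I raises the penalty and never lets a dropped factor return. LSDF treats the supports along the Lasso path as nested, which can fail. When they are nested, Step I recovers them. The Algorithm replaces the significance tests of LSDF by a lottery.

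Let $E^*$ denote expectation over this lottery alone. We seek the guarantee
$$
E^*\rho(\hat b_{\hat S})\ \ge\ \rho(w)/L. \tag{2.6}
$$

**Theorem 2** *Suppose Assumption 1 holds. Let $0<\tau\le1$ and*
$$
L=\sqrt{1+\tfrac14\log(32N/\tau^2)} .
$$
*With probability at least $1-e^{-N/2}$, (2.6) holds for all well estimated shrinkage portfolios with hurdle $\tau$. With probability at least $1-e^{-N/2}-2N\tau$, it holds for all well estimated shrinkage portfolios, including those with hurdle zero.*

If $\tau=N^{-o(1)}$, then $L=(1/2+o(1))\sqrt{\log N}$. Taking $\tau=N^{-3}$ covers pure ridge with $L=O(\sqrt{\log N})$. For the 194 factors of LSDF and $\tau=1$, we get $L<1.8$.

*Proof:* See Appendix A.2.

For MAXSER the bound is much smaller.

**Theorem 3** *Suppose Assumption 1 holds. Fix a nonrandom grid of at most $N$ positive values of $\lambda$. Let $0<\tau\le1$ and*
$$
L=1+\sqrt{\tfrac12\log\big(132\,\tau^{-1}\log N\big)} .
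$$
*With probability at least $1-2/N$, (2.6) holds for every $w(\lambda)$ on the grid that is well estimated and has hurdle $\tau$.*

The bound is simultaneous over the grid, so it covers cross-validation. It rests on the fact that MAXSER is unlikely to hold many factors while taking very little risk.

*Proof:* See Appendix A.3.

## 3 Lower bounds

In this section $\mu$ is drawn from a prior, which the selection rule may know. Expectations are taken over $\mu$, the data and any randomization. The covariance matrix is known unless stated otherwise.

### 3.1 Selection against shrinkage

Let $N\to\infty$, and let $n_0\to\infty$ with $\log n_0=o(\log N)$. Define
$$
a=\frac1{\log N},\qquad \pi_j=\sqrt{\frac{n_0}{j+n_0}},\qquad s_N=a^2\sqrt{\frac{n_0}T}.
$$
Take $\Sigma=I$. Independently over $j$, let $\sqrt T\mu_j$ equal $a$ or $-a$ with probability $\pi_j/2$ each, and zero otherwise. The expected number of nonzero loadings is at most $2\sqrt{n_0N}=N^{1/2+o(1)}$.

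For $0\le\tau\le1/\log N$, consider
$$
w_j=\pi_j\operatorname{sign}(\hat\mu_j)\big(|\hat\mu_j|-\tau/\sqrt T\big)_+ . \tag{3.1}
$$
This weighted elastic net maximizes (2.3) with $\lambda=\tau/\sqrt T$ and $\operatorname{pen}(w)=\sum_j(\pi_j^{-1}-1)w_j^2$. It has hurdle $\tau$.

**Theorem 4** *In this economy, for any sequence of sample sizes:*

*(a) The portfolio (3.1) has $E\,SR(w)=(1+o(1))s_N\sqrt{\log N}$, and no portfolio rule does better asymptotically.*

*(b) Uniformly over selection rules, $E\,SR(\hat b_{\hat S})\le(2+o(1))s_N$.*

*(c) Part (b) also holds for plug-in portfolios built from the sample covariance matrix, if $N\log N=o(T)$ or $n_0\ge T\log^2N$.*

Taking $\tau=1/\log N$ shows that the constant $1/2$ in Theorem 2 cannot be lowered, even by selecting outside $\operatorname{supp}(w)$. The exceptional event of Theorem 2 is negligible here, because every Sharpe ratio is at most $\sqrt{N/T}$ in absolute value.

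KNS attains the same gap. Rescale factor $j$ to have variance $\pi_j/(1-\pi_j)$. This leaves the returns of all plug-in portfolios unchanged, and it turns (3.1) with $\tau=0$ into the ridge portfolio $(\Sigma+I)^{-1}\hat\mu$.

The Sharpe ratio at stake need not be small. If $\log T=o(\log N)$ and $n_0=T\log^3N$, then shrinkage earns $1+o(1)$, while every selection rule earns at most $(2+o(1))/\sqrt{\log N}$. By part (c), this includes MAXSER-S. In that case the maximum Sharpe ratio of an investor who knows $\mu$ diverges. If instead $N\le T$, it is at most one, and both rules have vanishing Sharpe ratios.

*Proof:* See Appendix A.4.

### 3.2 Pruning against MAXSER

**Theorem 5** *For all large $N$ and all $T$, there are a diagonal $\Sigma$ and a prior on $\mu$ with the following properties. The MAXSER portfolio $w=w(T^{-1/2})$ has hurdle one and satisfies*
$$
E\,SR(w)\ge c\sqrt{\frac{\log\log N}{T}} .
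$$
*Every pruning rule for $w$ has $E\,SR(\hat b_{\hat S})\le C/\sqrt T$.*

The prior has $E\,\mu^\top\Sigma^{-1}\mu\le N/T$, so the exceptional event of Theorem 3 is again negligible. Hence the order in Theorem 3 is exact for pruning rules. The example uses factors with different volatilities, which a common penalty shrinks by different amounts.

*Proof:* See Appendix A.5.

## 4 Impact of averaging non-nested models

One can also average plug-in portfolios over models that are not nested, as in the complete subset regressions of Elliott et al. (2013). The possible gain then becomes polynomial.

**Theorem 6** *Suppose Assumption 1 holds and the covariance matrix is known.*

*(a) If $\bar w=\sum_Sc_S\hat b_S$ has nonrandom weights $c_S\ge0$, then*
$$
E\,SR(\bar w)\le CN^{1/4}\max_SE\,SR(\hat b_S).
$$

*(b) Let $N=B^2$ for an integer $B\ge2$, and let $s\ge T^{-1/2}$. There are an economy with maximum Sharpe ratio at most $s$ and a partition of its factors into $B$ models with the following property. The equally weighted average $\bar w$ of their plug-in portfolios satisfies*
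$$
E\,SR(\bar w)\ge cs,\qquad\text{whereas}\qquad E\max_S|SR(\hat b_S)|\le Cs^2\sqrt T\,N^{-1/4}.
$$

With $s=T^{-1/2}$, the two parts match. Part (b) applies even to a selector who knows $\mu$, but its factors are strongly collinear.

Now take $s=1$ and $N/(T\log N)^2\to\infty$. By Theorem 2, the Sharpe ratios of all plug-in and all shrinkage portfolios are then at most $o_p(1)$. The expected Sharpe ratio of the simple average stays bounded away from zero.

*Proof:* See Appendix A.6.

## 5 Conclusions

With Gaussian returns and known covariance, selecting factors and refitting them has a cost that better selection cannot remove. The worst-case cost is of order $\sqrt{\log N}$ against shrinkage and $N^{1/4}$ against fixed model averages. Pruning and refitting MAXSER, tuned as in Theorem 3 with hurdle one, costs only order $\sqrt{\log\log N}$. This supports the format of LSDF well beyond the assumptions of its theory, although our stopping rule differs from theirs.

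Two questions remain open. We have not found the sharp constant for shrinkage portfolios with hurdle zero. We also do not know whether a rule that selects outside MAXSER's support can always come within a constant multiple of it.

## References

Ao, M., Li, Y., and Zheng, X. (2019). Approaching mean-variance efficiency for large portfolios. *Review of Financial Studies*, 32(7):2890–2919.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 49(4):1864–1903.

Belloni, A. and Chernozhukov, V. (2013). Least squares after model selection in high-dimensional sparse models. *Bernoulli*, 19(2):521–547.

Chzhen, E., Hebiri, M., and Salmon, J. (2019). On Lasso refitting strategies. *Bernoulli*, 25(4A):3175–3200.

Da, R., Nagel, S., and Xiu, D. (2024). The statistical limit of arbitrage. NBER Working Paper.

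Donoho, D. and Jin, J. (2009). Feature selection by higher criticism thresholding achieves the optimal phase diagram. *Philosophical Transactions of the Royal Society A*, 367:4449–4470.

Efron, B., Hastie, T., Johnstone, I., and Tibshirani, R. (2004). Least angle regression. *Annals of Statistics*, 32(2):407–499.

Elliott, G., Gargano, A., and Timmermann, A. (2013). Complete subset regressions. *Journal of Econometrics*, 177(2):357–373.

Guo, Y., Weng, H., and Maleki, A. (2024). Signal-to-noise ratio aware minimaxity and higher-order asymptotics. *IEEE Transactions on Information Theory*, 70(5).

Kozak, S., Nagel, S., and Santosh, S. (2020). Shrinking the cross-section. *Journal of Financial Economics*, 135(2):271–292.

Leamer, E. E. and Chamberlain, G. (1976). A Bayesian interpretation of pretesting. *Journal of the Royal Statistical Society, Series B*, 38(1):85–94.

*Learning the Stochastic Discount Factor* (2024). Working paper, version of September 12.

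Peng, J. and Yang, Y. (2022). On improvability of model selection by model averaging. *Journal of Econometrics*, 229(2):246–262.

Uematsu, Y. and Tanaka, S. (2026). Post-screening portfolio selection. arXiv:2604.17593.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zou, H., Hastie, T., and Tibshirani, R. (2007). On the "degrees of freedom" of the lasso. *Annals of Statistics*, 35(5):2173–2192.

## Appendix A Proofs

Throughout, let
$$
z=\sqrt T\,\Sigma^{-1/2}\hat\mu,\qquad \nu=\sqrt T\,\Sigma^{-1/2}\mu,\qquad 
\chi_A^2=T(\hat\mu-\mu)_A^\top\Sigma_A^{-1}(\hat\mu-\mu)_A .
$$
Under Assumption 1, $z\sim N(\nu,I)$ and $\chi_A\le\|z-\nu\|$. For fixed $A$, Gaussian concentration gives
$$
P\big(\chi_A>\sqrt{|A|}+\sqrt{2x}\big)\le e^{-x}. \tag{A.1}
$$

### A.1 Proof of Theorem 1

Let $v\ne0$ be a shrinkage portfolio with hurdle $\tau$ and support $S$. Put $\alpha=(\hat\mu-\hat\Sigma v)_S$ and $d=\hat b_S-v$, so that $d_S=\hat\Sigma_S^{-1}\alpha$. If $d=0$, then $v=\hat b_S$.

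If $d\neq0$, then $\alpha^\top d_S>0$, so $\alpha_jd_j>0$ for some $j$. By (2.2), a nonzero $\alpha_j$ has the sign of $v_j$. Hence $t=\min\{v_j/d_j:v_jd_j>0\}$ is well defined and positive.

The vector $v'=v-td$ has a strictly smaller support than $v$, and the same signs on that support. Also,
$$
(\hat\mu-\hat\Sigma v')_S=(1+t)\alpha .
$$
So $v'$ is again a shrinkage portfolio with hurdle $\tau$, and
$$
v=\frac t{1+t}\,\hat b_S+\frac1{1+t}\,v' .
$$
Induction on $|S|$, starting from $v=w$, gives the representation.

Each set $S$ in the chain is the support of such a $v\ne0$. By the Cauchy–Schwarz inequality, (2.2) and the triangle inequality,
$$
\hat\theta_S^{1/2}\|v\|_{\hat\Sigma}\ge\hat\mu^\top v
\ge\|v\|_{\hat\Sigma}^2+\frac\tau{\sqrt T}\sum_j|v_j|\hat\Sigma_{jj}^{1/2}
\ge\|v\|_{\hat\Sigma}^2+\frac\tau{\sqrt T}\|v\|_{\hat\Sigma}.
$$
This gives $T\hat\theta_{S_1}>\tau^2$ and $\hat\theta_A\ge\|w\|^2_{\hat\Sigma}$.

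Write $x_i=\hat\theta_{S_i}^{1/2}=\|\hat b_{S_i}\|_{\hat\Sigma}$. Then $\sum_ip_i\hat b_{S_i}/x_i=w/\sum_ic_ix_i$, and multiplying by $\mu$ proves (2.4).

For $i\le l$, nesting gives $\hat b_{S_i}^\top\hat\Sigma\hat b_{S_l}=\hat b_{S_i}^\top\hat\mu=x_i^2=\min(x_i,x_l)^2$. Define $G(x)=\sum_ic_i1\{x_i>x\}\le1$. Then
$$
\sum_ic_ix_i=\int_0^{x_n}G(x)\,dx,\qquad \|w\|_{\hat\Sigma}^2=\int_0^{x_n}2xG(x)^2\,dx .
$$
What remains is the classical comparison of a Lorentz norm with the $L^2$ norm. Since $G$ is constant on $[0,x_1)$, the Cauchy–Schwarz inequality gives
$$
\Big(x_1G(0)+\int_{x_1}^{x_n}G\Big)^2\le\Big(1+\int_{x_1}^{x_n}\frac{dx}{2x}\Big)\Big(x_1^2G(0)^2+\int_{x_1}^{x_n}2xG^2\Big).
$$
The last factor equals $\|w\|_{\hat\Sigma}^2$, which proves the first bound in (2.5). Splitting the integral at $r=\|w\|_{\hat\Sigma}\le x_n$ instead gives
$$
\int_0^{x_n}G\le r+r\sqrt{\tfrac12\log(x_n/r)},
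$$
which is the second bound. □

### A.2 Proof of Theorem 2

**Lemma 1** *Let $w\ne0$ be a well estimated shrinkage portfolio with support $A$. If $\Lambda\le L$ or $T\hat\theta_A\ge8\chi_A^2$, then (2.6) holds.*

*Proof.* If $\Lambda\le L$, then (2.4) gives equality in (2.6).

Otherwise $\hat S=A$. Put $x=\hat\Sigma_A^{-1/2}\hat\mu_A$ and $x_0=\hat\Sigma_A^{-1/2}\mu_A$. By (2.1),
$$
\|x-x_0\|^2\le2\chi_A^2/T\le\|x\|^2/4 .
$$
So the angle between $x$ and $x_0$ is at most $30$ degrees. Therefore
$$
\rho(\hat b_A)=\frac{x_0^\top x}{\|x\|}\ge\frac{\sqrt3}2\|x_0\|\ge\frac{\sqrt3}2|\rho(w)|\ge\frac{\rho(w)}L. \qquad\square
$$

By (A.1), $\|z-\nu\|^2\le4N$ with probability at least $1-e^{-N/2}$. On this event, Lemma 1 leaves only the case $T\hat\theta_A<32N$. If $T\hat\theta_{S_1}\ge\tau^2$, the first bound in (2.5) then gives $\Lambda\le L$. This proves the first claim.

For the second claim, a bound on the normal density shows that $T\hat\mu_j^2/\Sigma_{jj}\ge2\tau^2$ for all $j$, except with probability at most $2N\tau$. On this event, any $j\in S_1$ and (2.1) give $T\hat\theta_{S_1}\ge T\hat\mu_j^2/\hat\Sigma_{jj}\ge\tau^2$. □

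### A.3 Proof of Theorem 3

We first bound the number of factors held in terms of the risk taken. The bound is an exponential version of the Lasso's degrees-of-freedom identity (Zou et al., 2007). Bellec and Zhang (2021) give a second-order version.

Fix $\lambda$ and condition on $\hat\Sigma$, which is independent of $z$. Let $D$ be the set of $z$ for which $w=w(\lambda)$ exists and is well estimated. On $D$, define
$$
f(z)=\sqrt T\,\Sigma^{1/2}w,\qquad y=\|f(z)\|,\qquad A=\operatorname{supp}(w),\qquad k=|A| .
$$
Adding the optimality inequalities at two points gives $(z-z')^\top(f(z)-f(z'))\ge0$. Hence $z\mapsto z+f(z)$ is injective on $D$.

Partition $D$ by the support and signs of $w$. On each of these finitely many pieces,
$$
w_A=\hat\Sigma_A^{-1}\big(\hat\mu_A-\lambda\operatorname{sign}(w_A)\big),
$$
so $f$ is affine. Its linear part has $k$ nonzero eigenvalues, namely those of $\hat\Sigma_A^{-1}\Sigma_A$. By (2.1), each is at least $1/2$. The Jacobian of $z+f(z)$ is therefore at least $(3/2)^k$.

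The images of the pieces are disjoint, so their total $N(\nu,I)$ probability is at most one. Changing variables gives
$$
E\Big[1_D\,(3/2)^k\exp\big\{-(z-\nu)^\top f(z)-y^2/2\big\}\Big]\le1 .
$$
Note that $(z-\nu)^\top f(z)=T(\hat\mu-\mu)^\top w\le\chi_Ay$. Write $\ell=\log N\ge1$. By Markov's inequality and a union bound, with probability at least $1-1/N$, every well estimated portfolio on the grid satisfies
$$
k\log(3/2)\le\chi_Ay+y^2/2+2\ell. \tag{A.2}
$$

Next apply (A.1) with $x=3|A|\ell$ and sum over all nonempty $A$. Since $\sum_{k\ge1}N^{-2k}\le1/N$ and $(1+\sqrt6)^2<12$, with probability at least $1-1/N$,
$$
\chi_A^2\le12|A|\ell\quad\text{for all }A. \tag{A.3}
$$

Put $Y=\max(y,1)$. Together, (A.2) and (A.3) give $\chi_A^2\le30\ell Y\chi_A+75\ell^2Y^2$, and hence $\chi_A\le33\ell Y$. By Lemma 1, we may assume that $w\neq0$ and
$$
T\hat\theta_A<8\chi_A^2\le\tfrac12(132\ell)^2Y^2 .
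$$
If $y\ge1$, then $Y^2\le2T\|w\|_{\hat\Sigma}^2$, and the second bound in (2.5) gives $\Lambda\le L$. If $y<1$, then $\hat\theta_A/\hat\theta_{S_1}\le(132\ell/\tau)^2$, and the first bound gives $\Lambda\le L$. □

### A.4 Proof of Theorem 4

Let $m=E[\nu\mid\text{data}]$. Given the data and any randomization, a portfolio $v$ has conditional expected Sharpe ratio $T^{-1/2}m^\top v/\|v\|$. By Bayes' formula,
$$
m_j=\frac{\pi_j\,a\sinh(az_j)}{(1-\pi_j)e^{a^2/2}+\pi_j\cosh(az_j)} .
$$
Let $\mathcal E=\{\max_j|z_j|\le3\sqrt{\log N}\}$. For large $N$, $P(\mathcal E^c)\le N^{-2}$. Since $\|m\|\le\sqrt N$, the complement contributes $o(s_N)$ to any expected Sharpe ratio. On $\mathcal E$, uniformly in $j$,
$$
m_j=a^2\pi_jz_j\,\big(1+O(1/\log N)\big). \tag{A.4}
$$

*Part (a).* Let $u_j=\pi_jz_j$. We have $\sum_j\pi_j^2=(1+o(1))n_0\log N$ and $\sum_j\pi_j^4\le n_0$. So $\|u\|^2$ has mean $(1+o(1))n_0\log N$ and variance $O(n_0)$. By (A.4),
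$$
E\|m\|\le(1+o(1))a^2\sqrt{n_0\log N},
$$
which bounds the performance of every rule.

Also, $\|\sqrt Tw-u\|\le\tau\|\pi\|=o_p(\|u\|)$. Hence $m^\top w/\|w\|=(1+o_p(1))a^2\sqrt{n_0\log N}$. This quantity is nonnegative, so its expectation has the matching lower bound.

*Part (b).* Define $M=\max_k\sum_{j\le k}z_j^2/(k+n_0)$. For $t>0$, the sum of $z_j^2$ over $\{j:\pi_j>t\}$ is at most $Mn_0/t^2$. For any set $S$, put $Q=\sum_{j\in S}z_j^2$. Then
$$
\sum_{j\in S}\pi_jz_j^2\le\int_0^\infty\min\big(Q,\ Mn_0/t^2\big)\,dt=2\sqrt{Mn_0Q}.
$$
The portfolio $\hat b_S$ is proportional to $z_S$. By (A.4), on $\mathcal E$,
$$
\max_{S\ne\emptyset}\ \frac{m_S^\top z_S}{\|z_S\|}\le(2+o(1))\,a^2\sqrt{Mn_0}.
$$

It remains to show that $EM\le1+o(1)$. The sequence $D_l=\sum_{j\le l}(z_j^2-Ez_j^2)/(j+n_0)$ is a martingale. Summation by parts gives $M\le1+a^2+2\max_l|D_l|$. Doob's inequality gives $E\max_lD_l^2\le C/n_0\to0$.

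*Part (c).* Suppose first that $N\log N=o(T)$. By Theorem 4.6.1 of Vershynin (2018), the spectral norm of $\hat\Sigma-I$ is at most $C\sqrt{N/T}$, except with probability $2e^{-N}$. On this event the unit vectors along $\hat\Sigma_S^{-1}z_S$ and $z_S$ differ by at most $C\sqrt{N/T}$, for every $S$. The expected Sharpe ratio therefore changes by at most $C\sqrt{N/T}\,T^{-1/2}E\|m\|+o(s_N)=o(s_N)$.

Suppose instead that $n_0\ge T\log^2N$. A nonsingular $\hat\Sigma_S$ requires $|S|<T$. On $\mathcal E$, this gives $\|m_S\|\le Ca^2\sqrt{T\log N}=o(a^2\sqrt{n_0})$. □

### A.5 Proof of Theorem 5

Let $J=\lfloor\frac12\log_2\log N\rfloor$. For $g=1,\dots,J$, put $h_g=2^g\le\sqrt{\log N}$. A factor in group $g$ has variance $h_g^{-2}$, and its standardized mean $\nu_j$ is drawn independently from $N(0,h_g^{-2})$. Thus
$$
z_j\sim N(0,1+h_g^{-2}),\qquad m_j=E[\nu_j\mid\text{data}]=\frac{z_j}{1+h_g^2}.
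$$

Let $q_g=P(|z_j|>h_g)\ge c/\sqrt{N\log N}$. Give group $g$ exactly $n_g=\lceil h_g^2/q_g\rceil$ factors, so that $h_g^2\le n_gq_g\le2h_g^2$. The groups use $O(\sqrt N\log^{3/2}N)$ factors, which is fewer than $N$ for large $N$. The remaining factors have mean zero and variance $N^{-2}$.

The standardized MAXSER weights $v=\sqrt T\,\Sigma^{1/2}w$ are
$$
v_j=\operatorname{sign}(z_j)(|z_j|-h_g)_+
$$
in group $g$. For the remaining factors the threshold is $N$. All thresholds exceed one, so $w$ has hurdle one.

Given $|z_j|>h_g$, the variable $h_g|v_j|$ has density proportional to
$$
\exp\Big\{-\frac{x+x^2/(2h_g^2)}{1+h_g^{-2}}\Big\},\qquad x>0 .
$$
This function lies between $e^{-x-x^2/8}$ and $e^{-4x/5}$. So the first four conditional moments of $h_g|v_j|$ lie between $c$ and $C$.

*MAXSER.* Let $X=\sum_g\sum_{j\in g}|v_j|/(2h_g)$, so that $m^\top v\ge X\ge0$. The moment bounds give
$$
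EX\ge cJ,\qquad \operatorname{Var}X\le C\sum_gh_g^{-2}\le C,\qquad E\|v\|^2\le CJ .
$$
By the Chebyshev and Markov inequalities, $m^\top v/\|v\|\ge c\sqrt J$ with probability at least $1/2$. The ratio is always nonnegative, so $\sqrt T\,E\,SR(w)\ge c\sqrt J$.

*Pruning rules.* Let $Q_g=\sum_{j\in g}z_j^21\{|z_j|>h_g\}$ and $M=\max_gQ_g/h_g^4$. The moment bounds give $EQ_g\le Ch_g^4$ and $\operatorname{Var}Q_g\le Ch_g^6$. Hence
$$
EM\le C+\Big(\sum_gCh_g^{-2}\Big)^{1/2}\le C .
$$
For $S\subset\operatorname{supp}(w)$ and $Q=\sum_{j\in S}z_j^2$, summing two geometric series gives
$$
m_S^\top z_S\le\sum_g\min\big(Qh_g^{-2},\ Mh_g^2\big)\le3\sqrt{MQ}.
$$
Therefore $\sqrt T\,E\,SR(\hat b_{\hat S})\le3E\sqrt M\le C$. □

### A.6 Proof of Theorem 6

**Lemma 2** *Let $Z\sim N(u,1)$ with $u\ge0$, and let $W\ge0$ be independent of $Z$. Then*
$$
\frac{cu}{\sqrt{1+u^2+EW^2}}\le E\frac Z{\sqrt{Z^2+W^2}}\le u\,E\min(1,1/W).
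$$

*Proof.* Given $W$, the function $g(x)=x/\sqrt{x^2+W^2}$ is odd, bounded by one and $(1/W)$-Lipschitz. So $Eg(Z)$ vanishes at $u=0$. Its derivative in $u$, which equals $E[(Z-u)g(Z)]$, is at most $\min(1,1/W)$. This proves the upper bound.

Conditioning on $|Z|$ shows that the middle term equals $E[|Z|\tanh(u|Z|)/\sqrt{Z^2+W^2}]$. Restrict this expectation to the event $\{u+1\le Z\le u+2,\ W^2\le2EW^2\}$, whose probability is at least $c$. The lower bound follows from $(1+u)\tanh u\ge u$. □

*Part (a).* Let $P_S$ be the projection onto the columns of $\Sigma^{1/2}$ indexed by $S$. Then $\sqrt T\,SR(\hat b_S)=\nu^\top P_Sz/\|P_Sz\|$. Put $\beta=\sqrt T\max_SE\,SR(\hat b_S)$.

Apply Lemma 2 with $u=\|P_S\nu\|$ and $W^2$ chi-squared with $|S|-1$ degrees of freedom. It gives $\beta\ge cu^2/\sqrt{u^2+|S|}$. Hence
$$
\|P_S\nu\|^2\le C\big(\beta^2+\beta\sqrt{|S|}\big)\quad\text{for all }S. \tag{A.5}
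$$
If $\beta\ge1$, the full model gives $\|\nu\|\le C\beta N^{1/4}$. This suffices, since $\sqrt T\,SR(\bar w)\le\|\nu\|$. We therefore assume $\beta<1$.

Normalize $(c_S)$ to be a probability distribution on nonempty sets, and put $K=\sum_Sc_SP_S$. Work in an eigenbasis of $K$ in which every $\nu_i\ge0$. Denote the eigenvalues by $k_i\in[0,1]$, and let $F^2=\sum_ik_i^2$. Then $\operatorname{tr}K\le\sqrt NF$.

We use Maurey's sampling argument. Draw $S_1,\dots,S_n$ independently from $(c_S)$, and let $U$ be their union, so that $E|U|\le n\operatorname{tr}K$. Put $x=(I+nK)^{-1}\nu$ and $v=\sum_lP_{S_l}x$. Since $v$ lies in the range of $P_U$, we have $\|P_U\nu\|^2\ge2\nu^\top v-\|v\|^2$. Taking expectations,
$$
E\|P_U\nu\|^2\ge2n\nu^\top Kx-nx^\top Kx-n^2x^\top K^2x=\sum_i\nu_i^2\frac{nk_i}{1+nk_i}.
$$
With (A.5) and Jensen's inequality, this gives
$$
\sum_i\nu_i^2\min(1,nk_i)\le C\big(\beta^2+\beta\sqrt{n\operatorname{tr}K}\big). \tag{A.6}
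$$
The bound extends to real $n\ge1$ by rounding up. It extends to $0<n<1$ because the left side is then linear in $n$.

Let $W_i^2=\sum_{l\ne i}k_l^2z_l^2$ and $F_i^2=F^2-k_i^2$. Summing over $i$ with $k_i>0$, Lemma 2 gives
$$
\sqrt T\,E\,SR(\bar w)=\sum_i\nu_i\,E\frac{k_iz_i}{\sqrt{k_i^2z_i^2+W_i^2}}\le\sum_i\nu_i^2\,E\min(1,k_i/W_i).
$$
For $t>0$,
$$
P(W_i\le t)\le e^{1/2}Ee^{-W_i^2/(2t^2)}\le e^{1/2}\prod_{l\ne i}(1+k_l^2/t^2)^{-1/2}\le2t/F_i .
$$
Let $V$ be uniform on $(0,1)$. If $F_i\ge F/2$, then $W_i$ stochastically dominates $FV/4$, and so
$$
E\min(1,k_i/W_i)\le E\min\big(1,\ 4k_i/(FV)\big).
$$
If $F_i<F/2$, then $k_i\ge F/2$ and the right side equals one, so the inequality still holds.

Now apply (A.6) with $n=4/(FV)$. Since $EV^{-1/2}=2$ and $\beta<1$,
$$
\sqrt T\,E\,SR(\bar w)\le C\big(\beta^2+\beta N^{1/4}\big)\le C\beta N^{1/4}.
$$

*Part (b).* Take a Euclidean space with orthonormal basis $e$, $(f_i)$, $(h_{ij})$, where $1\le i,j\le B$. Let $Y_t\sim N(se,I)$, and let factor $(i,j)$ have return $x_{ij}^\top Y_t$, where
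$$
x_{ij}=h_{ij}-\frac1B\sum_lh_{il}+\varepsilon(e+\varepsilon f_i).
$$
For $\varepsilon>0$ these $N$ vectors are linearly independent, and the maximum Sharpe ratio is at most $s$. Model $i$ consists of the factors $(i,1),\dots,(i,B)$.

Put $\zeta=T^{-1/2}\sum_tY_t$ and $Z=e^\top\zeta\sim N(u,1)$, where $u=s\sqrt T\ge1$. Let $P_S$ now project onto the span of the vectors indexed by $S$. Then
$$
SR(\hat b_S)=s\,\frac{e^\top P_S\zeta}{\|P_S\zeta\|}.
$$
Let $H_i$ project onto the $(B-1)$-dimensional span of the differences $h_{ij}-h_{il}$. Model $i$ spans the range of $H_i$ together with $e+\varepsilon f_i$.

We let $\varepsilon\to0$. If $S$ contains no complete model, its limiting vectors are linearly independent and orthogonal to $e$. So $\|P_Se\|\to0$, and the Sharpe ratio vanishes. If $S$ contains model $i$, then $\|P_Se-e\|\le\varepsilon$ and $\|P_S\zeta\|\ge\|H_i\zeta\|$.

The chi-squared lower tail gives $P(\min_i\|H_i\zeta\|^2<B/2)\le CBe^{-cB}$. By Fatou's lemma for bounded variables,
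$$
\limsup_{\varepsilon\to0}E\max_S|SR(\hat b_S)|\le s\big(E|Z|\sqrt{2/B}+CBe^{-cB}\big)\le\frac{Csu}{\sqrt B}.
$$

The average of the $B$ projections of $\zeta$ tends to $Ze+B^{-1}\sum_iH_i\zeta$. The second term is orthogonal to $e$ and independent of $Z$, and its expected squared norm is $(B-1)/B<1$. Bounded convergence and Lemma 2 give $\lim_{\varepsilon\to0}E\,SR(\bar w)\ge cs$. Choosing $\varepsilon$ small enough proves both claims. □
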